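# On the Power of Max-Pooling for Random Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bueno and Hylton proved that PointNets cannot uniformly approximate the center-of-mass of a $k$-point cloud. Their bad inputs have nearly coincident points and are rare in random data. We ask how much of the obstruction survives on random clouds, and answer with sharp constants. PointNet becomes universal in probability at latent dimension $\frac{6}{\pi^2}k\log k$. Above this threshold it can approximate any target under any distribution of clouds, and below it the center-of-mass of an i.i.d. sample is already a counterexample. With $r$ rounds of pooling, the logarithm is iterated $r$ times and the constant stays the same. We also determine the optimal mean squared error for averages below the threshold. For the center-of-mass of $k$ uniform points in the unit disk and latent dimension $m\gg k$, it is $(1+o(1))\,k^{-1}e^{-1-\pi^2m/6k}$. Finally, we find the largest possible expected size of PointNet's critical set for every limiting ratio $m/k$. When $m=k$, it is about $78.2\%$ of the cloud.

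## 1 Introduction

A PointNet [13] maps each point of a cloud $A$ to a feature vector in $\mathbb R^m$, keeps the largest value in each of the $m$ channels, and decodes the result:

$$\psi(A)=\rho\Big(\max_{x\in A}\varphi(x)\Big).$$

Bueno and Hylton [5] showed that these networks miss some very simple functions. Write $\mathrm{ave}_f(A)=|A|^{-1}\sum_{x\in A}f(x)$, and let $\mathrm{Cent}=\mathrm{ave}_{\mathrm{id}}$ be the center-of-mass. On $k$-point subsets of a domain $\Omega$ without isolated points, every PointNet is at uniform distance at least $\frac{k-2}{2k}\mathrm{Diam}\,f(\Omega)$ from $\mathrm{ave}_f$ for continuous $f$, regardless of $m$.

Their proof collapses $k-1$ points into one. Their accompanying experiment, however, trains with squared loss on independent uniform points of a disk, where such a collapse is very unlikely. This suggests a different question: *how well can the best PointNet compute an average on the random clouds it is trained on?* We answer it in three forms, placing no restriction on the sizes of $\varphi$ and $\rho$.

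**A Sharp Threshold for Universality:** On random clouds the obstruction disappears at a finite latent dimension.

- Latent dimension $(1+\epsilon)\frac{6}{\pi^2}k\log k$ suffices to approximate any target, to any accuracy and with high probability, under any distribution of $k$-point clouds (Theorem 3.3).
- With $1-\epsilon$ in place of $1+\epsilon$, this fails for the center-of-mass of i.i.d. points from any nonatomic distribution (Theorem 4.2).
- If pooled features are fed back to the points over $r$ rounds, both statements hold with the $r$-fold iterated logarithm.

**The Size of the Critical Set:** A point is critical if it attains the maximum in some channel. When $m/k\to\theta$, the largest possible expected fraction of critical points tends to $1-h(\theta)$ for an explicit function $h>0$ (Theorem 4.3).

**The Optimal Squared Error:** We find the leading term of the optimal error for every bounded $f$ (Theorem 4.4). For $m\gg k$ below the threshold, it is

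$$\frac{G(f)+o(1)}{k}\exp\Big(-\frac{\pi^2m}{6k}\Big),\qquad G(f)=\inf_a\,\exp\int\log\|f-a\|^2\,d\mu,$$

where $\mu$ is the law of a point. The variance of $f$, which governs the error of the best constant predictor, is thus replaced by a logarithmic potential.

**Related work.** Qi et al. [13] introduced the critical set and noted that it has at most $m$ elements. The same count shows that an exact max-decomposition of the sum needs $m\ge k$ [17], but it says nothing once $m\geq k$. Later work treats the latent dimension of sum-pooling [18, 16], order-preserving set embeddings [15], and universality across cardinalities [20]. Like [5], these are worst-case results. We know of no earlier sharp average-case bounds for PointNet.

Max-pooling with independent random features is MinHash [4]. Each channel then selects a uniformly random point, so collecting all $k$ points takes about $k\log k$ channels. Correlating a point's values across channels is an idea from [7, 8], where it serves similarity estimation. We determine the best possible correlation for recovering points.

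The closest arguments come from nonadaptive group testing, which can be viewed as max-pooling with binary features. Lower bounds there combine a correlation inequality with averaging to find "disguised" items [12, 1], and sharp thresholds also require discarding items of high degree [6, 2]. We adapt this strategy to arbitrary real features. The group testing constant $(\log 2)^2$ is the area of the largest rectangle under the curve $-\log(1-e^{-t})$. Our constant $\pi^2/6$ is the whole area.

Our constructions use the perfect packing of decreasing densities from stochastic bin packing [9, 11]. The optimizer in Lemma 2.4 has the form found by Wang and Wang [19] for sums with given monotone marginal densities. We prove the versions we need. Round trade-offs of order $k$ times an iterated logarithm also occur in communication complexity [14].

## 2 Preliminaries

Throughout, $\Omega\subseteq\mathbb R^d$ is compact, $\mu$ is a nonatomic Borel probability measure on $\Omega$, and $\zeta=\pi^2/6$. Logarithms are natural, $L_r(k)$ is the $r$-fold iterated logarithm, and $k_\pm=k\pm k^{2/3}$. Unless stated otherwise, limits are as $k\to\infty$, and "with high probability" means with probability tending to one. The lemmas are proved in the appendix.

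### 2.1 PointNets on Random Clouds

A *random $k$-point cloud* is a set $A=\{X_1,\dots,X_k\}$ of distinct random points of $\Omega$ with any joint law. We write $A\sim\mu^k$ when the points are i.i.d. from $\mu$.

An **$r$-round PointNet** computes

$$M_j=\max_{x\in A}\varphi_j(x,M_1,\dots,M_{j-1})\in\mathbb R^{m_j}\quad(1\le j\le r),\qquad \psi(A)=\rho(M_1,\dots,M_r).$$

Its *latent dimension* is $m_1+\dots+m_r$. An ordinary PointNet has $r=1$. The maps $\varphi_j$ and $\rho$ are neural networks of any size with a continuous non-polynomial activation. If they are allowed to be arbitrary Borel maps, we call $\psi$ a *Borel PointNet*. Our lower bounds hold for this larger class, and the next lemma lets us use it for upper bounds too.

**Lemma 2.1.** *Let $A$ be a random $k$-point cloud and $\psi$ an $r$-round Borel PointNet. There are $r$-round PointNets $\psi_n$ of the same latent dimension with $\psi_n(A)\to\psi(A)$ in probability as $n\to\infty$. If $\rho$ is bounded, they can be chosen to converge in $L^2$.*

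For bounded Borel $f:\Omega\to\mathbb R^\ell$, the optimal squared error is

$$\mathcal R_{k,m}(f)=\inf_\psi\ \mathbb E_{A\sim\mu^k}\|\psi(A)-\mathrm{ave}_f(A)\|^2,$$

where $\psi$ ranges over ordinary PointNets of latent dimension $m$.

### 2.2 Critical and Hidden Points

Fix a Borel injection $\iota:\Omega\to(0,1)$. Channel $i$ of an encoder $\varphi=(\varphi^1,\dots,\varphi^m)$ defines a strict total order $\succ_i$ on $\Omega$: compare by $\varphi^i$ and break ties by $\iota$. The *winner* of the channel is the top point of $A$ in this order. Points that win some channel are **critical**. The others are **hidden**, and they form the set $\mathrm{Hid}(A)$.

The winners always determine the pooled vector. Conversely, let $\varphi$ be a *step encoder*, meaning a Borel encoder with finitely many values. Relabel the values of each channel by nonnegative integers in increasing order, and add $\iota$. The orders do not change, and each channel becomes injective with a Borel inverse. We may therefore assume that the pooled vector of a step encoder reveals its winners.

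**Lemma 2.2.** *Let $A\sim\mu^k$. Given the indices and positions of the winners, the hidden points are i.i.d. from a nonatomic measure. Every one-round Borel PointNet satisfies*

$$k^2\,\mathbb E\|\psi(A)-\mathrm{ave}_f(A)\|^2\ \ge\ \mathbb E\min_{a}\sum_{x\in\mathrm{Hid}(A)}\|f(x)-a\|^2. \tag{1}$$

*For every step encoder with $m$ channels and every $a\in\mathbb R^\ell$,*

$$k^2\,\mathcal R_{k,m}(f)\ \le\ \mathbb E\sum_{x\in\mathrm{Hid}(A)}\|f(x)-a\|^2. \tag{2}$$

### 2.3 Lists of Strengths

For $t>0$ let $g(t)=-\log(1-e^{-t})$. Then

$$g(g(t))=t,\qquad -g'(t)=\frac1{e^t-1},\qquad \int_0^\infty g(t)\,dt=\int_0^\infty\frac{t\,dt}{e^t-1}=\zeta .$$

To see why $g$ is relevant, suppose that the points outranking $x$ in some channel have measure $t/k$. Then $x$ loses that channel with probability about $1-e^{-t}=e^{-g(t)}$. We think of $g(t)$ as the *strength* of $x$ in that channel. Every channel offers the same distribution of strengths, and an encoder can only choose how to allocate them to points.

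Accordingly, a *list* $S$ is a finite, possibly empty, list of positive numbers, and $\Sigma S$ is its sum. A random list has **rate $\theta$** if

$$\mathbb E\,\#\{s\in S:s\ge u\}\le\theta\, g(u)\qquad\text{for all }u>0.$$

Integrating over $u$ gives $\mathbb E\,\Sigma S\le\zeta\theta$. For large rates this budget can be spent almost in full, with no fluctuation.

**Lemma 2.3 (Balanced Lists).** *For all large $\alpha$ there is a random list $S_\alpha$ of rate $\alpha$ with at most $2\alpha^3$ entries, each at most $2\log\alpha$, whose sum is deterministic and equals $\zeta\alpha-o(1)$ as $\alpha\to\infty$. Its law depends measurably on $\alpha$.*

For bounded Borel $w\ge0$ define

$$V_\theta(w)=\inf\,\mathbb E\big[w(X)e^{-\Sigma S}\big],\qquad \Gamma(w)=\exp\int\log w\,d\mu .$$

The infimum is over all joint laws of a point $X\sim\mu$ and a list $S$ of rate $\theta$. Jensen's inequality gives $V_\theta(w)\ge\Gamma(w)e^{-\zeta\theta}$. If $\theta\le\theta'$, emptying a list of rate $\theta'$ with probability $1-\theta/\theta'$ gives a list of rate $\theta$. Hence

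$$V_{\theta'}(w)\le V_\theta(w)\le V_{\theta'}(w)+(1-\theta/\theta')\sup w. \tag{3}$$

**Lemma 2.4.** *Let $\theta>0$, let $c$ be the unique positive solution of $\theta\int_0^c g=c$, and put $z=e^{-c}$. Then*

$$V_\theta(1)=h(\theta):=z-\theta\big(z+(1-z)\log(1-z)\big).$$

## 3 Universality Results

### 3.1 From Lists to Encoders

To build an encoder, we let each point scatter a list of strengths over randomly chosen channels.

**Lemma 3.1 (Encoding Lemma).** *There are numbers $\gamma_k\to1$ with the following property. Let $S$ be a random list of rate $m/k_+$ with at most $D$ entries, each at most $b$, where $D\geq1$, $b>0$ and $D^2e^b\le mk^{-2/3}$. Below, the infima are over step encoders with $m$ channels.*

*(i) For every random cloud $A$ of at most $k$ points,*
$$\inf_\varphi\mathbb E|\mathrm{Hid}(A)|\le\gamma_k\,k\,\mathbb E e^{-\Sigma S}.$$

*(ii) If $S$ is jointly distributed with $X\sim\mu$, $w\ge0$ is bounded and Borel, and $A\sim\mu^k$, then*
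$$\inf_\varphi\mathbb E\sum_{x\in\mathrm{Hid}(A)}w(x)\le\gamma_k\,k\,\mathbb E\big[w(X)e^{-\Sigma S}\big].$$

**Corollary 3.2.** *Suppose $m/k\to\infty$ and $m\le k\log^2k$. For every random cloud of at most $k$ points, some step encoder with $m$ channels has $\mathbb E|\mathrm{Hid}(A)|\le(1+o(1))ke^{-\zeta m/k}$. The $o(1)$ does not depend on the law of the cloud.*

*Proof.* Apply Lemma 3.1(i) to $S_\alpha$ with $\alpha=m/k_+=m/k-o(1)$. Here $D^2e^b=4\alpha^8$, which is at most $mk^{-2/3}$ for large $k$. $\square$

### 3.2 Random-Cloud UAT

Put

$$m_r(k)=\frac{6}{\pi^2}\,k\,L_r(k).$$

**Theorem 3.3 (Random-Cloud-UAT).** *Fix $r\ge1$ and $\epsilon>0$. For each $k$, let $A_k$ be any random $k$-point cloud, $F_k$ any Borel function from $k$-point clouds to a Euclidean space, and $\delta_k>0$. For large $k$ there are $r$-round PointNets $\psi_k$ of latent dimension at most $(1+\epsilon)m_r(k)$ such that*

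$$\mathbb P\big(\|\psi_k(A_k)-F_k(A_k)\|\le\delta_k\big)\to1.$$

*Proof.* We prove the following by induction on $r$: with at most $(1+\epsilon)m_r(k)$ nonnegative Borel channels in $r$ rounds, the pooled vectors recover a random cloud of at most $k$ points with high probability, uniformly in its law. The maximum over an empty cloud is taken to be $0$. The theorem then follows by letting $\rho$ evaluate $F_k$ on the recovered cloud and applying Lemma 2.1.

For $r=1$, Corollary 3.2 leaves $O(k^{-\epsilon})$ hidden points in expectation. So with high probability every point is a winner.

For $r\ge2$, use $\lceil(1+\epsilon/2)m_r(k)\rceil$ channels in the first round. Corollary 3.2 leaves $O(kL_{r-1}(k)^{-1-\epsilon/2})$ hidden points in expectation. By Markov's inequality, with high probability there are at most $k'=\lfloor k/L_{r-1}(k)\rfloor$ of them. Let $A'$ be the hidden set on this event, and the empty set otherwise.

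By induction, $r-1$ further rounds with at most $2m_{r-1}(k')\le2k$ channels recover $A'$ with high probability. These rounds can be run on the original cloud by giving the first-round winners the value $0$ in every channel. Since $2k=o(m_r(k))$, the total is within the budget. $\square$

For comparison, sum-pooling achieves the same conclusion with one channel, by the digit encoding of [21]. Partition $\Omega$ into finitely many small cells and give cell $j$ the value $(k+1)^j$. The sum then reveals the number of points in every cell. The next section shows that unlimited precision gives max-pooling no such shortcut.

## 4 Limitations of PointNets on Random Clouds

The number of hidden points need not be concentrated, because a single rare point may win every channel. The next lemma finds a subset of the hidden points that is both large and concentrated.

**Lemma 4.1 (Hiding Lemma).** *Let $A=\{X_1,\dots,X_k\}\sim\mu^k$, and fix a Borel encoder with $m\le k\log k$ channels. There is a random set $J\subseteq\{1,\dots,k\}$ such that, writing $Y(u)=\sum_{j\in J}u(X_j)$, the following hold.*

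*(a) With probability $1-o(1)$, every $X_j$ with $j\in J$ is hidden.*

*(b) For every Borel $w:\Omega\to[0,1]$,*
$$\mathbb EY(w)\ge k\big(V_{m/k_-}(w)-o(1)\big)\quad\text{and}\quad \mathbb EY(w)\ge k\big(\Gamma(w)-o(1)\big)e^{-\zeta m/k}.$$

*(c) For every Borel $u:\Omega\to[-1,1]$, we have $\operatorname{Var}Y(u)\le K\,\mathbb EY(u^2)+o(1)$, where $K=49\log^{10}k$.*

*All the $o(1)$ terms depend on $k$ alone.*

Take $w=u=1$ and apply Chebyshev's inequality. For fixed $\epsilon>0$ we obtain

$$\zeta m/k\le(1-\epsilon)\log k\quad\Longrightarrow\quad|\mathrm{Hid}(A)|\ge\tfrac12ke^{-\zeta m/k}\ \text{ with high probability}, \tag{4}$$

uniformly in $\mu$, $m$ and the encoder.

### 4.1 Sharpness of the Threshold

Let $\mathrm{sep}(A)$ be the smallest distance between two points of $A$.

**Theorem 4.2.** *Fix $r\ge1$ and $\epsilon\in(0,1)$, and let $A\sim\mu^k$. For every $r$-round Borel PointNet $\psi$ with at most $(1-\epsilon)m_r(k)$ channels in each round, and every $\delta>0$,*

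$$\mathbb P\big(\|\psi(A)-\mathrm{Cent}(A)\|\le\delta\big)\le o(1)+\mathbb P\big(\mathrm{sep}(A)\le2k\delta\big)^{1/2},$$

*where the $o(1)$ depends only on $k,r,\epsilon$. Consequently, for every nonatomic $\mu$ there are tolerances $\delta_k>0$ at which all such networks fail with high probability. If $\mu$ has a bounded density, one can take $\delta_k=k^{-4}$.*

*Proof.* Pad each round to exactly $m=\lfloor(1-\epsilon)m_r(k)\rfloor$ channels. For large $k$ we have $m\ge k$. Put $B_0=A$, and let $B_j$ be the set of hidden points when the orders of round $j$ are applied to $B_{j-1}$ alone. Let $\mathcal W_j$ record the indices and positions of the winners in these first $j$ steps.

In round $j$, a maximum over $A$ is attained either at an earlier winner or at a winner within $B_{j-1}$. So $\mathcal W_j$ determines $M_1,\dots,M_j$, and hence the orders of the next round. By Lemma 2.2 and induction, given $\mathcal W_j$ the points of $B_j$ are i.i.d. from a nonatomic measure.

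Write $n_j=|B_j|$, $y_j=\zeta m/n_j$ and $L_j=L_j(k)$. We claim that with high probability

$$y_j\le(1-\epsilon)L_{r-j}\qquad\text{for }0\le j\le r-1.$$

This holds for $j=0$. Suppose it holds for some $j\le r-1$. Then $n_j\ge k/\log k$, so $y_j\le(1-\epsilon/2)\log n_j$ for large $k$. Applying (4) conditionally on $\mathcal W_j$ gives $n_{j+1}\ge\frac12n_je^{-y_j}$ with high probability. If $j\le r-2$, this yields

$$y_{j+1}\le2y_je^{y_j}\le2L_{r-j}L_{r-j-1}^{1-\epsilon}\le(1-\epsilon)L_{r-j-1}$$

for large $k$, which proves the claim. For $j=r-1$ it yields $n_r\ge k^\epsilon/(2\log k)\ge2$.

Now condition on a value of $\mathcal W_r$ with $n_r\ge2$. This fixes $\psi(A)$. Let $\beta$ be the supremum of the masses that the conditional law of a point of $B_r$ gives to closed balls of radius $k\delta$. Once all points but one in $B_r$ are fixed, an error of at most $\delta$ confines the last point to such a ball. So the conditional probability of success is at most $\beta$. Two points in the same such ball are within $2k\delta$ of each other, so

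$$\beta^2\le\mathbb P\big(\mathrm{sep}(A)\le2k\delta\mid\mathcal W_r\big).$$

Taking square roots and expectations proves the bound, by Jensen's inequality.

Suitable $\delta_k$ exist because $\mathrm{sep}(A)>0$ almost surely. For a bounded density, $\mathbb P(\mathrm{sep}(A)\le2k^{-3})=O(k^{2-3d})\to0$. $\square$

### 4.2 The Largest Critical Set

**Theorem 4.3.** *Let $A\sim\mu^k$ and $m/k\to\theta\in(0,\infty)$. The supremum, over encoders with $m$ channels, of the expected fraction of critical points tends to $1-h(\theta)$. This holds for both Borel and neural encoders.*

*Proof.* By Lemma 4.1(a,b), inequality (3) and Lemma 2.4, every Borel encoder has $\mathbb E|\mathrm{Hid}(A)|\ge k(h(\theta)-o(1))$.

For the other direction we prove more. For every bounded Borel $w\ge0$,

$$\limsup_{k\to\infty}\ \inf_{\varphi\text{ step}}\ \frac1k\,\mathbb E\sum_{x\in\mathrm{Hid}(A)}w(x)\le V_\theta(w). \tag{5}$$

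Take $\theta'<\theta$ and a nearly optimal pair $(X,S)$ for $V_{\theta'}(w)$. Empty the list whenever it has more than $D$ entries or an entry larger than $b$. For large fixed $D$ and $b$, this changes the objective arbitrarily little. Lemma 3.1(ii) then applies for all large $k$. Letting $\theta'\uparrow\theta$ and using (3) proves (5).

Now take $w=1$. After adding $\iota$ as in Section 2.2, the encoder has no ties. A sufficiently close neural approximation in probability therefore has the same winners with probability arbitrarily close to one. $\square$

### 4.3 The Optimal Squared Error

**Theorem 4.4.** *Let $f:\Omega\to\mathbb R^\ell$ be bounded and Borel, and put $G(f)=\inf_a\Gamma(\|f-a\|^2)$.*

*(i) If $m/k\to\theta\in(0,\infty)$, then*
$$k\,\mathcal R_{k,m}(f)\to\inf_{a\in\mathbb R^\ell}V_\theta\big(\|f-a\|^2\big).$$

*(ii) If $m/k\to\infty$ and $m\le(1-\epsilon)m_1(k)$ for a fixed $\epsilon>0$, then*
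$$k\,\mathcal R_{k,m}(f)=\big(G(f)+o(1)\big)\exp\Big(-\frac{\pi^2m}{6k}\Big).$$

*Proof.* (Upper bounds.) For (i), combine (2) and (5). For (ii), fix $a$ and $\eta>0$, and put

$$w=\|f-a\|^2+\eta,\qquad \alpha(x)=\frac m{k_+}+\frac1\zeta\log\frac{w(x)}{\Gamma(w)}.$$

Then $\alpha(x)=m/k+O(1)$ uniformly in $x$, and $\int\alpha\,d\mu=m/k_+$. Given $X=x$, draw $S$ from the law of $S_{\alpha(x)}$ in Lemma 2.3. This list has rate $m/k_+$, and

$$w(X)e^{-\Sigma S}=(1+o(1))\,\Gamma(w)\,e^{-\zeta m/k}.$$

Since $D^2e^b=O(\log^8k)$, Lemma 3.1(ii) and (2) give $k\mathcal R_{k,m}(f)\le(1+o(1))\Gamma(w)e^{-\zeta m/k}$. Let $\eta\downarrow0$ by monotone convergence, and take the infimum over $a$.

(Lower bounds.) Rescale so that $\mathrm{Diam}\,f(\Omega)\le1$. We may assume that the limit in (i), or $G(f)$ in (ii), is positive. Take any sequence of PointNets and apply Lemma 4.1 to their encoders. Put

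$$a^*=\frac{\mathbb EY(f)}{\mathbb EY(1)},\qquad w^*=\|f-a^*\|^2,\qquad y=\mathbb EY(w^*).$$

The point $a^*$ lies in the closed convex hull of $f(\Omega)$, so $w^*\le1$. By Lemma 4.1(b) and (3), in the two cases respectively,

$$y\ge k\Big(\inf_aV_\theta(\|f-a\|^2)-o(1)\Big)\qquad\text{and}\qquad y\ge k\big(G(f)-o(1)\big)e^{-\zeta m/k}. \tag{6}$$

In both cases $y$ is at least a fixed positive power of $k$, so $K=o(y)$.

Lemma 4.1(c) now shows that $Y(w^*)/y\to1$ in probability. The vector $Y(f-a^*)$ has mean zero, so applying (c) to its coordinates gives $\mathbb E\|Y(f-a^*)\|^2\le Ky+o(1)$. Also $Y(1)\ge Y(w^*)$. Therefore

$$\frac1y\min_aY(\|f-a\|^2)=\frac{Y(w^*)}y-\frac{\|Y(f-a^*)\|^2}{y\,Y(1)}\longrightarrow1$$

in probability. By Lemma 4.1(a), the right side of (1) is at least $(1-o(1))y$. Together with (6), this completes the proof. $\square$

## 5 Examples

**How Much of the Cloud Stays Hidden.** The table gives limiting fractions of hidden points when $m=\theta k$, with $h$ evaluated from Lemma 2.4.

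| $\theta$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Counting bound $\max(1-\theta,0)$ | 0.5 | 0 | 0 | 0 |
| Lower bound $e^{-\zeta\theta}$ | 0.439 | 0.193 | 0.0373 | 0.00719 |
| **Optimum $h(\theta)$** | **0.516** | **0.218** | **0.0388** | **0.00727** |
| Independent random orders, $e^{-\theta}$ | 0.607 | 0.368 | 0.135 | 0.0498 |

**Center-of-Mass in the Disk.** Let $\mu$ be uniform on the unit disk, as in the experiment of [5]. The potential $\int\log\|x-a\|^2d\mu(x)$ equals $\|a\|^2-1$ inside the disk and $\log\|a\|^2$ outside. So $G(\mathrm{id})=1/e$, and in the range of Theorem 4.4(ii),

$$\mathcal R_{k,m}(\mathrm{id})=\frac{1+o(1)}{e\,k}\exp\Big(-\frac{\pi^2m}{6k}\Big).$$

The best constant predictor has error $1/(2k)$. In this range, each additional $k$ channels divide the optimal error by $e^{\zeta}\approx5.18$. The statement is asymptotic and does not cover the particular sizes $k=10$, $m=500$ used in [5].

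**The Hardest Averages.** In Theorem 4.4(i), take $a=\int f\,d\mu$ and $S$ independent of $X$. This shows that the limit is at most $h(\theta)\int\|f-a\|^2d\mu$. So the best PointNet leaves at most a fraction $h(\theta)$ of the variance of any average unexplained.

This fraction cannot be lowered. For $\mu$ uniform on the unit sphere of $\mathbb R^d$, the variance of $f=\mathrm{id}$ is $1$, and $\mathbb E|a\cdot X|\le\|a\|/\sqrt d$. Hence for every $a$,

$$V_\theta(\|x-a\|^2)\ge(1+\|a\|^2)h(\theta)-\frac{2\|a\|}{\sqrt d}\ge h(\theta)-\frac1{d\,h(\theta)},$$

and the right side tends to $h(\theta)$ as $d\to\infty$.

## 6 Conclusion

PointNet's difficulty with averages persists on random data, where its cause is that some points win no channel. The optimal squared error decays exponentially in $m/k$ at rate $\pi^2/6$, and the last hidden points can be removed at $\frac6{\pi^2}k\log k$ channels.

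The lower bounds hold for all network sizes and training methods. The matching encoders oscillate on fine scales, and we have not bounded their size or shown that training finds them. It would be interesting to know how the constants change under a Lipschitz constraint, and how fast the squared error decays beyond the threshold.

# Appendix

We use the following two standard inequalities for independent random variables [3].

- **Harris:** events that are all increasing in finitely many independent real variables occur together with probability at least the product of their probabilities.
- **Efron–Stein:** if $Y$ is a square-integrable function of independent $X_1,\dots,X_k$, and each $Y_l$ is a square-integrable function of the variables other than $X_l$, then $\operatorname{Var}Y\le\sum_l\mathbb E(Y-Y_l)^2$.

## A Approximating Borel PointNets

*Proof of Lemma 2.1.* By the theorems of Lusin and Tietze, a Borel function of a random vector can be approximated in probability by continuous functions, keeping any coordinatewise bound.

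We make the maps continuous in the order $\rho,\varphi_r,\dots,\varphi_1$. When we reach $\varphi_j$, the later maps are already continuous, so the output is a continuous function of $(X_1,\dots,X_k,M_1,\dots,M_j)$. Approximate $\varphi_j$ in measure under the law of $(X_I,M_1,\dots,M_{j-1})$, where $I$ is an independent uniform index. Then $M_j$ converges in probability, and so does the output. Thus each replacement changes the output arbitrarily little in probability.

Neural networks approximate continuous maps uniformly on compact sets [10]. Substituting them changes the output arbitrarily little, uniformly on $\Omega^k$. If $\rho$ was bounded, the outputs can be kept uniformly bounded, which gives convergence in $L^2$. $\square$

## B The Law of the Hidden Points

*Proof of Lemma 2.2.* Fix indices $j_1,\dots,j_m$, not necessarily distinct, and let

$$H=\{x\in\Omega:X_{j_i}\succ_ix\text{ for all }i\}.$$

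These indices are the winners exactly when a condition on $X_{j_1},\dots,X_{j_m}$ holds and every other $X_j$ lies in $H$. By Fubini's theorem, given the winners, the hidden points are i.i.d. from $\mu(\cdot\mid H)$. This measure is nonatomic, and it is almost surely defined whenever there is a hidden point.

Let $\bar f$ be the mean of $f$ under this measure, or $0$ if the measure is undefined. The conditional expectation of $\mathrm{ave}_f(A)$ given the winners is

$$\frac1k\Big(\sum_{x\text{ critical}}f(x)+|\mathrm{Hid}(A)|\,\bar f\Big).$$

By conditional independence, its mean squared error is $k^{-2}\,\mathbb E\sum_{x\in\mathrm{Hid}(A)}\|f(x)-\bar f\|^2$. No function of the winners has smaller error, which gives (1).

For a step encoder, this predictor is a bounded Borel function of the pooled vector, so Lemma 2.1 applies. Replacing the conditional mean $\bar f$ by a fixed $a$ can only increase the expected sum of squares. This gives (2). $\square$

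## C Packing Strengths into Lists

The *intensity* of a measure $Q$ on lists is the measure $B\mapsto\int\#\{s\in S:s\in B\}\,dQ(S)$. The following is the classical packing argument for decreasing densities [9, 11].

**Lemma C.1.** *Let $\nu:(0,c)\to[0,\infty)$ be nonincreasing, with $s\nu(s)\le\alpha$. There are finite measures $Q_0,Q_1,\dots$ such that $Q_j$ is carried by lists with $2^{j+1}$ entries and sum $c$, and $\sum_jQ_j$ has intensity $\nu(s)\,ds$. The total mass is $c^{-1}\int_0^c s\nu(s)\,ds$, and the mass of $\sum_{j\ge n}Q_j$ is at most $\alpha2^{-n}$.*

*Proof.* Put $c_j=c2^{-j}$ and $\nu_0=\nu$. Define

$$\nu_{j+1}(s)=\nu_j(s)-\nu_j(c_j-s)\quad\text{for }0<s<c_{j+1},$$

and $\nu_{j+1}=0$ elsewhere. By induction, each $\nu_j$ is nonnegative, nonincreasing on $(0,c_j)$, and at most $\nu$.

To $s\in(c_{j+1},c_j)$ associate the list with $2^j$ copies each of $s$ and $c_j-s$. Let $Q_j$ be the image of $2^{-j}\nu_j(s)\,ds$ under this map. Its intensity is $(\nu_j-\nu_{j+1})\,ds$, so $\sum_{j\ge n}Q_j$ has intensity $\nu_n\,ds$. Every list has sum $c$, so the mass of $\sum_{j\ge n}Q_j$ is $c^{-1}\int_0^{c_n}s\nu_n(s)\,ds\le\alpha2^{-n}$. $\square$

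*Proof of Lemma 2.3.* Let $\nu(s)=\alpha/(e^s-1)$ for $s\le2\log\alpha$, and $\nu(s)=0$ otherwise. Put

$$c=\frac{1}{1+\alpha^{-2}}\int_0^\infty s\nu(s)\,ds=\zeta\alpha-O\Big(\frac{\log\alpha}\alpha\Big).$$

For large $\alpha$ we have $c>2\log\alpha$, and Lemma C.1 gives measures of total mass $1+\alpha^{-2}$. Choose $n$ with $\alpha^3\le2^n<2\alpha^3$. Then $\sum_{j<n}Q_j$ has mass at least $1$. Normalizing it to a probability measure can only lower its intensity. Since $\int_u^\infty\nu\le\alpha g(u)$, the resulting list has rate $\alpha$. The other properties hold by construction. $\square$

*Proof of Lemma 2.4.* The average of $g$ over $(0,c)$ decreases continuously and strictly from $\infty$ to $0$, so $c$ exists and is unique.

Let $p(s)=\int_0^se^{-\max(u,c)}du$. This function is concave with $p(0)=0$, hence subadditive. The function $e^{-s}+p(s)$ is nonincreasing and equals $(1+c)e^{-c}$ for $s\ge c$. So every list satisfies

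$$e^{-\Sigma S}\ge(1+c)e^{-c}-\sum_{s\in S}p(s). \tag{7}$$

If $S$ has rate $\theta$, then $\mathbb E\sum_{s\in S}p(s)\le\theta\int_0^\infty p'g$. Using $\theta\int_0^cg=c$, we get

$$\mathbb Ee^{-\Sigma S}\ge e^{-c}-\theta\int_c^\infty e^{-u}g(u)\,du=h(\theta).$$

To attain this bound, let $\nu(s)=\theta/(e^s-1)$. Take the one-entry lists $(s)$ with $s>c$ and density $\nu$, which have mass $\theta g(c)$. Add the lists given by Lemma C.1 for $\nu$ on $(0,c)$. By integration by parts their mass is

$$\frac\theta c\Big(\int_0^cg-c\,g(c)\Big)=1-\theta g(c).$$

The result is a probability measure that meets the rate constraint with equality. Each of its lists is either a single entry above $c$ or has sum exactly $c$. Since $p$ is linear on $[0,c]$, (7) is an equality in both cases. $\square$

## D The Encoding Lemma

*Proof of Lemma 3.1.* **Independent lists.** First suppose that each point receives an independent copy of $S$ and places its entries in distinct, uniformly random channels. It has value $0$ in the remaining channels.

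Condition on the list $S_1=(s_1,\dots,s_n)$ and the channels of one point. Say that another point *blocks* entry $l$ if it places a value at least $s_l$ in that entry's channel. If our point is hidden, all of its entries are blocked.

A given competitor blocks entry $l$ with probability

$$\frac1m\,\mathbb E\#\{s\in S:s\ge s_l\}\le\frac{g(s_l)}{k_+}.$$

It uses any $j$ specified channels with probability at most $(D/m)^j$. So the number $N$ of entries it blocks satisfies $\mathbb P(N\ge j)\le(D^2/m)^j/j!$.

For the moment, let the number of competitors be Poisson with mean $k_+$. The numbers of competitors that block exactly a given set of entries are then independent Poisson variables. In particular, the probability that some competitor blocks entry $l$ and no other is at most $1-e^{-g(s_l)}=e^{-s_l}$.

Let $W$ be the sum of $N$ over the competitors with $N\ge2$. These competitors block at most $W$ entries. Conditionally on them, all entries are blocked with probability at most $e^{-\Sigma S_1+bW}$. Since $D^2e^b/m\le k^{-2/3}$,

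$$\log\mathbb Ee^{bW}=k_+\,\mathbb E\big[(e^{bN}-1)\mathbf 1_{N\ge2}\big]\le k_+\sum_{j\ge2}\frac{k^{-2j/3}}{j!}\le2k^{-1/3}.$$

Adding competitors can only increase the probability that all entries are blocked. So with any fixed number of competitors up to $k$,

$$\mathbb P(\text{all entries blocked}\mid S_1)\le\gamma_ke^{-\Sigma S_1},\qquad\gamma_k=\frac{\exp(2k^{-1/3})}{\mathbb P(\mathrm{Poisson}(k_+)\ge k)}\to1. \tag{8}$$

**A deterministic encoder.** Fix $k$ and $\eta>0$. Partition $\Omega$ into finitely many Borel cells, so small that two points of $A$ share a cell with probability at most $\eta$. Draw a list and its channels independently for each cell. This defines a random step encoder. Outside an event of probability $\eta$, it can be coupled to agree on $A$ with the experiment above. By (8), the expected number of hidden points is at most $\gamma_kk\,\mathbb Ee^{-\Sigma S}+k\eta$. Some outcome of the encoder does at least this well. Letting $\eta\to0$ proves (i).

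For (ii), choose a Borel function $\tilde w$ with finitely many values and $w\le\tilde w\le w+\eta$. Refine the cells so that $\tilde w$ is constant on each. On a cell where $\tilde w=v$, draw the list from the law of $S$ given $\tilde w(X)=v$, using the empty list if that value has probability zero. In the corresponding experiment with one draw per point, the pairs $(\tilde w(X_j),S_j)$ are i.i.d. copies of $(\tilde w(X),S)$. So (8) bounds the expected hidden weight by

$$\gamma_kk\,\mathbb E\big[\tilde w(X)e^{-\Sigma S}\big]+k\eta\sup\tilde w.$$

Again fix a good outcome and let $\eta\to0$. $\square$

## E The Hiding Lemma

*Proof of Lemma 4.1.* Let $U_i(x)=\{y\in\Omega:y\succ_ix\}$. If $X$ has any nonatomic law $\mu'$, then $\mu'(U_i(X))$ is uniform on $[0,1]$. Indeed, its $n$-th moment is the probability that $X$ is the lowest of $n+1$ independent points, which is $1/(n+1)$.

**Definition of $J$.** Put $T=2\log k$ and

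$$I(x)=\{i:\mu(U_i(x))\le T/k\},\qquad Z(x)=\bigcup_{i\in I(x)}U_i(x).$$

Thus $I(x)$ holds the channels that $x$ has a realistic chance of winning, and $Z(x)$ holds its rivals there. Let $\omega(x)=\mu(Z(x))+\mu\{y:x\in Z(y)\}$. By Fubini's theorem and the uniformity above,

$$\int\omega\,d\mu=2\int\mu(Z(x))\,d\mu(x)\le2m\int_0^{T/k}q\,dq\le\frac{4\log^3k}k.$$

By Markov's inequality, the set $\Omega_0=\{x:\omega(x)\le k^{-1}\log^5k\}$ has measure $\kappa\ge1-4/\log^2k$.

Let $J$ consist of the indices $j$ such that $X_j\in\Omega_0$ and, for every $i\in I(X_j)$, the cloud meets $U_i(X_j)\cap\Omega_0$.

**Part (a).** If $j\in J$, then $X_j$ loses every channel in $I(X_j)$. It can win another channel $i$ only if $\mu(U_i(X_l))>T/k$ for all $l$. The probability that this happens for some $i$ is at most $m(1-T/k)^k\le k^{-1}\log k$.

**Part (b).** For $x\in\Omega_0$ put

$$t_i(x)=k_-\,\mu(U_i(x)\cap\Omega_0),\qquad S(x)=\big(g(t_1(x)),\dots,g(t_m(x))\big).$$

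We ignore the null set on which some $t_i$ vanishes, and let $S(x)$ be empty outside $\Omega_0$. Uniformity, applied to $\mu(\cdot\mid\Omega_0)$, gives $\mu\{x\in\Omega_0:t_i(x)\le t\}\le t/k_-$. Since $g(t)\ge u$ exactly when $t\le g(u)$, the list $S(X)$ has rate $m/k_-$.

Fix $x\in\Omega_0$ and consider a Poisson process of intensity $k_-\mu$. It meets $U_i(x)\cap\Omega_0$ with probability $e^{-g(t_i(x))}$. These $m$ events are increasing in the independent counts on the atoms of the finite algebra generated by the sets. By Harris's inequality, they all occur with probability at least $e^{-\Sigma S(x)}$.

The process has at least $k$ points with probability at most $\exp(-k^{1/3}/2)$, by the Poisson tail bound. Outside this event it can be coupled to be a subset of $k-1$ i.i.d. points. Hence

$$\mathbb EY(w)\ge k\int_{\Omega_0}w\,e^{-\Sigma S}\,d\mu-k\exp(-k^{1/3}/2). \tag{9}$$

The integral is at least $V_{m/k_-}(w)-(1-\kappa)$, which gives the first inequality in (b).

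For the second, use Jensen's inequality on $\Omega_0$, together with $\log w\le0$ and $\mathbb E\,\Sigma S(X)\le\zeta m/k_-$:

$$\int_{\Omega_0}w\,e^{-\Sigma S}\,d\mu\ge\kappa\,\Gamma(w)^{1/\kappa}\exp\Big(-\frac{\zeta m}{\kappa k_-}\Big).$$

Because $m/k\le\log k$ and $1-\kappa\le4/\log^2k$, we have $m/(\kappa k_-)=m/k+o(1)$. Also $v^{1/\kappa}=v-o(1)$ uniformly for $v\in[0,1]$. Finally, the last term in (9) is $o(ke^{-\zeta m/k})$, since $e^{-\zeta m/k}\ge k^{-\zeta}$. This proves (b).

**Part (c).** Join two distinct indices $j,l$ if both points lie in $\Omega_0$ and either $X_j\in Z(X_l)$ or $X_l\in Z(X_j)$. Given $X_j$, the degree of $j$ is binomial with mean at most $\log^5k$. By Chernoff's inequality and a union bound, for large $k$ all closed neighborhoods $\mathcal N(j)$ have size at most $\Delta=7\log^5k$, outside an event of probability $k^{-4}$.

Let $Y_l$ be the value of $Y(u)$ computed after deleting $X_l$, with $\Omega_0$ and the sets $I(x)$ unchanged. The deletion adds no index to $J$, and it removes only indices in $\mathcal N(l)$. On the event above, the Cauchy–Schwarz inequality therefore gives

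$$\sum_l\big(Y(u)-Y_l\big)^2\le\Delta\sum_l\sum_{j\in J\cap\mathcal N(l)}u(X_j)^2\le\Delta^2\,Y(u^2).$$

The left side is always at most $k^3$. By the Efron–Stein inequality, $\operatorname{Var}Y(u)\le\Delta^2\,\mathbb EY(u^2)+1/k$, and $\Delta^2=K$. $\square$
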